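# Nearly Optimal Distributed Classification of Separable Data with Any Fixed Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what each round of communication is worth when $m$ machines, each holding $n\ge d$ i.i.d. examples, learn from linearly separable data in dimension $d$. Suppose that the number of rounds $R$ is fixed, that $d$ is at least polylogarithmic in $mn$, and that the total budget is $K$ examples or bits, with $d\le K\le n$. Up to polylogarithmic factors, the minimax classification error is
$$\frac d{mn}+\frac dn\Big(\frac dK\Big)^{\lfloor R/2\rfloor}.$$
In this range, rounds help only in pairs. We also find the rate for larger budgets. The lower bound allows arbitrary messages and arbitrary output classifiers. The upper bound uses votes of empirical risk minimizers and holds for every VC class. If the output must itself be linear, no fixed number of rounds improves on uploading a random subsample by more than a polylogarithmic factor.

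## 1. INTRODUCTION

When a sample is spread over many machines, we would like to learn as accurately as an oracle that sees all of it, while synchronizing as rarely as possible. Iterative methods approach the oracle but synchronize often. One-shot methods merge locally trained models and can lose much of the accuracy.

The optimal weighted average (OWA) of Anonymous (n.d.) suggests an attractive compromise. Machines first exchange models fitted by a standard solver. They then upload a few data points, from which a master learns how to combine the models. The aim is the oracle's $1/(mn)$ rate after two rounds, even for non-convex losses. This raises three questions about all distributed methods. How much does a second round buy? What would further rounds add? And is it enough to merge parameters?

We answer these questions for the basic non-convex linear problem, classification under the zero-one loss, with separable data. Here the oracle's error is of order $d/(mn)$. For a budget $K\ge d$, define
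$$
\varepsilon_R(K)=\frac d{mn}+\Big(\frac dK\Big)^{\lfloor R/2\rfloor}\cdot
\begin{cases}d/n,&R\text{ even},\\ d/(n+K),&R\text{ odd}.\end{cases}\tag{1}
$$
Our main result is that $\varepsilon_R(K)$ is the minimax error of $R$-round protocols, up to polylogarithmic factors, for every fixed $R$ and all $n\ge d\ge\operatorname{polylog}(mn)$.

In the worst case, then, one round is no better than uploading a random subsample. Two rounds reach the oracle rate with $O(d)$ examples per machine. When the budget is at most one machine's sample size, the third round adds nothing, and neither does any later odd round. For instance, let $m=d^\alpha$ and $K=d^{1+\gamma}\le n\le d^{O(1)}$, with fixed $\alpha,\gamma>0$. Reaching the oracle rate up to logarithms takes exactly $2\lceil\alpha/\gamma\rceil$ rounds.

These gains require combining predictions. In the same example, a protocol that outputs a single linear classifier, as every weighted average of parameters does, needs $d^{\Omega(1)}$ rounds.

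Section 2 gives the model and the algorithms, and Section 3 places them among earlier results. Section 4 proves the upper bounds, which adapt classical boosting, and then the lower bounds, which are the main contribution.

## 2. THE MISTAKE EXCHANGE ALGORITHM

### 2.1. Problem Setting

Let $D$ be a distribution on $\mathcal X\times\{\pm1\}$. For a classifier $h$, write $\operatorname{Err}(h)=\{(x,y):h(x)\ne y\}$. Its error is $D(\operatorname{Err}(h))$. Each of $m\ge2$ machines receives $n$ independent examples from $D$, and $N=mn$. Machine 1 is the master.

In each *round*, the master broadcasts a message, and then all other machines broadcast simultaneously. Machines may stay silent, and may use public and private randomness. After $R\ge1$ rounds, the master outputs a classifier.

The transcript $\Pi$ consists of the messages of machines $2,\dots,m$. A protocol *uses $B$ bits* if a prefix-free encoding of $\Pi$ has expected length at most $B$ under every distribution considered. The master's messages are free, which strengthens our lower bounds. In our algorithms, the master broadcasts at most three models, or the same kind of message as any other machine, per round.

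Upper bounds count examples and lower bounds count bits. For fixed $R$, examples in our hard instances take polylogarithmically many bits. The bounds therefore also match when each example or bit costs one unit, as in Kane et al. (2019).

Logarithms are natural, $C$ denotes an absolute constant that may change between occurrences, and the usual measurability conventions apply.

### 2.2. Proposed Solution

Let $\mathcal H$ be a class of VC dimension at most $d$. (Affine classifiers on $\mathbb R^d$ have VC dimension $d+1$, which affects only constants.) An empirical risk minimizer (ERM) returns any member of $\mathcal H$ with the fewest training mistakes. For three training sets, let $\operatorname{Vote}(T_1,T_2,T_3)$ be the majority vote of their ERMs.

The algorithm builds a sequence of such voters. The more often earlier voters have erred on an example, the more likely that example is to be uploaded. Put $u=\lfloor R/2\rfloor$ and $n_0=\lfloor n/(3R+3)\rfloor$, and define
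$$
\beta_0=\begin{cases}n_0,&R\text{ even},\\ \min\{mn_0,\max\{n_0,K\}\},&R\text{ odd},\end{cases}
\qquad \beta_j=\min\{mn_0,\ \beta_{j-1}K/d\}.
$$

**Algorithm 1** (mistake exchange in $R$ rounds)

1. Each machine forms disjoint groups of $n_0$ examples, indexed by $(r,l)\in\{0,\dots,R\}\times\{1,2,3\}$.
2. If $R$ is even, the master trains a voter $g_0$ by applying Vote to its groups $(0,l)$.
3. In round $r=1,\dots,R$:
   - The master broadcasts its latest voter, if there is one.
   - For each example in its groups $(r,l)$, every other machine counts the number $j$ of existing voters that misclassify it. It uploads the example independently, with probability $\min\{1,K/(mn_0)\}$ if $j=0$, and $\beta_j/(mn_0)$ if $1\le j\le u$.
   - The master lets $T_l$ be its own group $(r,l)$ together with the uploads from groups $(r,l)$. It sets $g_r=\operatorname{Vote}(T_1,T_2,T_3)$.
4. The output is the majority of the $2u+1$ voters.

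For two rounds, the master's preliminary broadcasts can be removed. The next variant has OWA's communication pattern: one all-to-all broadcast, followed by one upload.

**Algorithm 2** (mistake exchange in two simultaneous steps)

1. Machine $i$ forms twelve disjoint groups $A_{il},A'_{il},V_{il},V'_{il}$ ($l=1,2,3$) of size $\lfloor n/12\rfloor$.
2. *Round 1.* It broadcasts $f_i=\operatorname{Vote}(A_{i1},A_{i2},A_{i3})$ and the mistakes of $f_i$ in each $V_{il}$. Let $E_l$ pool these mistakes over $i$.
3. *Round 2.* It uploads $g_i=\operatorname{Vote}((A'_{il}\cup E_l)_{l\le3})$ and the examples in each $V'_{il}$ on which $f_i$ or $g_i$ errs. Let $E'_l$ pool these over $i$.
4. The output is the majority of $\bar f$, $\bar g$ and $\operatorname{Vote}(E'_1,E'_2,E'_3)$. Here $\bar f$ and $\bar g$ are the majorities of the $f_i$ and of the $g_i$, with ties broken arbitrarily.

## 3. RELATED WORK

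We discuss algorithms first and lower bounds second.

### 3.1. Alternative estimators

Parameter averaging (Zhang et al., 2012) and surrogate likelihood methods (Jordan et al., 2019) rely on smoothness and curvature, which the zero-one loss lacks. OWA and its refinement by Lu et al. (2024) learn the weights of the average from additional data. We take from OWA the plan of following locally trained models with a small upload of examples. Its analysis concerns parameter error under a tail condition and a Hessian condition. Ours concerns classification error under arbitrary feature distributions.

Training on the mistakes of earlier voters goes back to Schapire (1990), and Simon (2015) used this idea to improve the sample complexity of ERM. Algorithm 1 is a version of Freund's (1995) boost-by-majority. Hanneke (2016) established the optimal PAC rate. Aden-Ali et al. (2024) showed that a vote of three ERMs attains it in expectation, and our Lemma 1 adapts their proof.

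Balcan et al. (2012) and Daumé et al. (2012) distributed boosting to reach error $\epsilon$ with $O(\log(1/\epsilon))$ rounds and about $d\log(1/\epsilon)$ examples. Balcan et al. also trade communication for rounds, and they give one-round protocols for intersection-closed classes. These algorithms allow the machines to have different distributions.

### 3.2. Performance bounds

The closest lower bound that we know is due to Kane et al. (2019). For two parties with an adversarially split sample, they show that learning half-planes in $r$ rounds requires $\tilde\Omega(\epsilon^{-1/r})$ transmissions. They also separate proper from improper learning for a specially constructed class. Braverman et al. (2019) nearly determine the total two-party communication for halfspaces, and Assadi et al. (2019) prove round tradeoffs for low-dimensional linear programming.

These results use adversarial splits. With i.i.d. data, one of two parties already achieves the oracle rate alone, so the difficulty has to come from having many machines.

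Dagan and Feldman (2020) show that interaction is necessary when few bits may be extracted from each example. Karbasi and Larsen (2024) and Lyu et al. (2024) bound the adaptivity of boosting with a weak-learner oracle. In our model, a machine may send any function of its entire sample.

We use the information-cost direct sum of Bar-Yossef et al. (2004), applied to estimation by Garg et al. (2014). We also use a Hellinger inequality of Jayram (2009), as Braverman et al. (2016) do. Hiding relevant data among irrelevant data appears in Shamir (2014) and in the round elimination of Alon et al. (2015). The new ingredients are a chain of hidden subpopulations that a linear classifier can realize, and a round elimination for that chain whose cost depends only polynomially on $R$.

## 4. ANALYSIS

### 4.1. The Low Noise Condition

Our upper bounds need one assumption.

**The Low Noise Condition.** *Some $h^*\in\mathcal H$ has error at most $d/N$.*

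Separable data satisfy this condition. It places no restriction on the margin or on the distribution of the features. Our lower bounds hold for exactly separable data.

### 4.2. Analyzing a vote of three ERMs

Say that a random training set *covers $S$ at rate $\beta$* if it contains a collection of independent random examples, each possibly absent, whose expected counting measure is at least $\beta D$ on $S$.

**Lemma 1.** *Let $T_1,T_2,T_3$ be independent. Suppose that each covers $S$ at rate $\beta$ and contains, in expectation, at most $d$ mistakes of $h^*$. Then, for an absolute constant $c_0$,*
$$\mathbb E\,D\big(S\cap\operatorname{Err}(\operatorname{Vote}(T_1,T_2,T_3))\big)\le c_0d/\beta .$$

*Proof.* Consider one training set. Thin its covering collection so that the expected counting measure is exactly $\beta D$ on $S$, and let $\#$ count the remaining examples. For $A\subseteq S$, we claim that
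$$
\mathbb E\sup_{h\in\mathcal H}\big[\beta D(A\cap\operatorname{Err}h)-3\,\#(A\cap\operatorname{Err}h)\big]\le2d\log\big(e(1+2\beta D(A)/d)\big).\tag{2}
$$
Replace $\beta D$ by the count $\#'$ of an independent copy, and swap corresponding examples at random. For fixed $h$, the expectation of $\exp((\#'-3\#)/2)$ over the swaps is at most 1. This is because each pair contributes a factor $1$, $e^{-1}$, or $(e^{1/2}+e^{-3/2})/2<1$. If the two copies have $s$ examples in $A$, Sauer's lemma leaves at most $(e(1+s/d))^d$ error patterns. Since $\mathbb Es=2\beta D(A)$, Jensen's inequality gives (2).

Let $p(z)$ be the probability that the ERM errs on $z$. The ERM makes at most $d$ training mistakes in expectation. Apply (2) to $A_k=\{z\in S:2^{-k}<p(z)\le2^{1-k}\}$, and put $x_k=\beta D(A_k)/d$. This gives
$$2^{-k}x_k\le5+2\log(1+2x_k).$$
Hence $x_k\le Ck2^k$, and $\int_Sp^2\,dD\le(d/\beta)\sum_{k\ge1}4^{1-k}x_k\le Cd/\beta$.

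By independence, the vote errs on $z$ with probability at most $p_1p_2+p_1p_3+p_2p_3\le p_1^2+p_2^2+p_3^2$. Integrating over $S$ finishes the proof. □

### 4.3. Analyzing mistake exchange

**Theorem 1.** *Assume the Low Noise Condition, $K\ge d$ and $n\ge3(R+1)$. Algorithm 1 uploads $O(R^3K)$ examples in expectation, and its expected error is $O(R^2\varepsilon_R(K))$.*

*Proof.* Let $S_{r,j}$ be the set of examples misclassified by exactly $j$ of the voters preceding $g_r$. Given these voters, the three training sets of $g_r$ are independent and cover $S_{r,j}$ at rate $\beta_j$, for each $j\le u$. They are drawn from at most $N$ fresh examples, so Lemma 1 applies.

An example with at least $j+1$ mistakes lies in $S_{r,j}\cap\operatorname{Err}(g_r)$ for some $r$. Therefore
$$\mathbb E\,D(\text{at least }j+1\text{ voters err})\le(R+1)c_0d/\beta_j.\tag{3}$$
Taking $j=u$ bounds the error, since $d/\beta_u=O(R\,\varepsilon_R(K))$.

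In each round, the expected number of uploads with $j=0$ is at most $3K$. For each $j\ge1$, (3) bounds it by $3\beta_j(R+1)c_0d/\beta_{j-1}=O(RK)$. Sum over $j$ and over the rounds. □

**Theorem 2.** *Assume the Low Noise Condition and $n\ge12$. Algorithm 2 has expected error $O(d/(mn))$. In each round, each machine sends three members of $\mathcal H$ and, in expectation, $O(d)$ examples.*

*Proof.* Let $n_1=\lfloor n/12\rfloor$. By Lemma 1, each $f_i$ has expected error at most $c_0d/n_1$. Conditionally on all the $f_i$, so does each $g_i$. This bounds the communication.

Wherever $\bar f$ errs, at least half of the $f_i$ err. So, given the $f_i$, the training sets of each $g_i$ are independent and cover $\operatorname{Err}(\bar f)$ at rate $mn_1/2$. It follows that
$$\mathbb E\,D(\operatorname{Err}\bar f\cap\operatorname{Err}\bar g)\le\frac2m\sum_i\mathbb E\,D(\operatorname{Err}\bar f\cap\operatorname{Err}g_i)\le\frac{4c_0d}{mn_1}.$$
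Given all the $f_i$ and $g_i$, the sets $E'_l$ are independent and cover $\operatorname{Err}\bar f\cup\operatorname{Err}\bar g$ at the same rate. The third voter therefore errs on expected mass at most $2c_0d/(mn_1)$ within this union. These two cases include every mistake of the output. □

### 4.4. Analyzing arbitrary protocols

Let $C_0$ be a sufficiently large absolute constant, and set
$$\Psi=\big((R+1)\log N\big)^{C_0}.$$
Let $\mathcal P$ be the family of linearly separable distributions whose feature vectors lie in $\{-1,0,1\}^d$ and have at most $\Psi$ nonzero entries.

**Theorem 3.** *Let $n\ge d\ge\Psi$ and $B\ge d$. For every $R$-round protocol that uses $B$ bits on $\mathcal P$, some $D\in\mathcal P$ forces expected error at least*
$$\Psi^{-(\lfloor R/2\rfloor+1)}\,\varepsilon_R(B).$$

**Theorem 4.** *Under the same assumptions, suppose that the output always has the form $x\mapsto\operatorname{sign}(\langle\theta,x\rangle+b)$. Then some $D\in\mathcal P$ forces expected error at least*
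$$\frac1\Psi\Big(\frac d{mn}+\frac d{n+B}\Big).$$

For fixed $R$, an ERM on the master's data and a random upload matches Theorem 4 up to polylogarithmic factors, by (2).

**Corollary 1.** *If $n\ge d\ge\Psi$ and $B\ge\Psi^2d$, the minimax expected error over $\mathcal P$ with $R$ rounds and $B$ bits is within a factor $\Psi^{R+2}$ of $\varepsilon_R(B)$.*

*Proof.* An example, together with its sender and group, takes $O(\Psi\log N)$ bits. Apply Theorem 1 with $K=B/\Psi^2$, and apply Theorem 3. □

The idea behind Theorem 3 is to build nested subpopulations, called levels, with alternating labels. Membership in level $j$ is determined by secret keys $a_1,\dots,a_j$. No machine sees enough examples to learn a key alone. Until $a_{j-1}$ is known, an example of level $j$ looks like one of level $j-2$, which has the same label. If level $j$ is rarer than level $j-2$ by a factor somewhat larger than $B/d$, the messages miss it. Each round thus uncovers only one level, while the masses need to fall only once every two levels.

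### 4.5. Analyzing a chain of hidden keys

Fix the parameters
$$L=R+1,\quad\kappa=\frac1{24L^3},\quad\delta=N^{-4},\quad\ell=\lceil8\log N\rceil+7,\quad q=\lceil200\ell^3/\kappa^4\rceil,\quad t=q\ell.$$
Let $U$ be uniform on $\Omega=[q]^t$. For a *key* $a\in\Omega$, let $U_a$ be uniform on the vectors that differ from $a$ in every coordinate. These vectors have $U$-measure $(1-1/q)^t\le e^{-\ell}$. The average of $U_a$ over a uniform key is $U$.

The first lemma says that a small sample from $U_a$ resembles a uniform sample, even as measured by rare events. Its proof is in the Appendix.

**Lemma 2.** *Let $\zeta$ be a measure of mass at most 1 on a finite set. Let $Q$ and $Q_a$ be the laws of Poisson processes with intensities $\zeta\otimes U$ and $\zeta\otimes U_a$. For a uniform key $a$ and every $[0,1]$-valued function $F$ of the process,*
$$\mathbb E_a|Q_aF-QF|\le\tfrac12\kappa^2\,QF+\delta,$$
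*where $QF$ is the mean of $F$ under $Q$. In particular, $\mathbb E_aQ_aF\le2QF+\delta$.*

We also need a published inequality. Write $\operatorname{Hel}^2(P,P')=\frac12\sum_\pi(\sqrt{P(\pi)}-\sqrt{P'(\pi)})^2$. Total variation distance is at most $\sqrt2\operatorname{Hel}$.

**Lemma 3** (Jayram, 2009; Braverman et al., 2016, Section 3). *Consider a private-coin broadcast protocol with independent inputs. Suppose that machine $i$ has one of two input laws, selected by a bit $b_i$, and let $P_b$ be the law of the transcript. Then*
$$\operatorname{Hel}^2(P_{\mathbf 0},P_{\mathbf 1})\le C\sum_i\operatorname{Hel}^2(P_{\mathbf 0},P_{e_i}).$$

From now on, $a_1,\dots,a_L$ are independent uniform keys. A *point* consists of a mark from a finite set and $L$ blocks $v_1,\dots,v_L\in\Omega$.

**Definition 1.** Let $1/\eta$ be a positive integer. An *$\eta$-chain* consists of laws $\nu_1,\dots,\nu_L$ and $\mu_2,\dots,\mu_L$ on points, constants $\lambda_1,\dots,\lambda_L\in(0,\frac12]$, and a finite measure $\Lambda_0$ that does not depend on the keys. With
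$$\Lambda_1=\Lambda_0+\lambda_1\nu_1,\qquad\Lambda_j=\Lambda_{j-1}+\lambda_j(\nu_j-\mu_j)\quad(j\ge2),$$
we require the following.

1. Under $\nu_1$, block $v_1$ has law $U_{a_1}$. It is independent of the rest of the point, whose law involves no key.
2. For $j\ge2$, the law $\mu_j$ depends only on $a_1,\dots,a_{j-2}$. Under it, $v_{j-1}$ and $v_j$ are uniform, and independent of each other and of the rest. Redrawing these two blocks from $U_{a_{j-1}}$ and $U_{a_j}$ gives $\nu_j$.
3. For $1\le r<L$, we have $\Lambda_r-\lambda_r\nu_r\ge\eta^{-1}\lambda_{r+1}\mu_{r+1}$.

In *world $r$*, given the keys, machines $2,\dots,m$ receive independent Poisson processes $X_i$ of intensity $\Lambda_r$. The next lemma says that $R$ rounds cannot detect the last step of the chain.

**Lemma 4.** *Consider an $R$-round private-coin protocol among machines $2,\dots,m$. Let $I_{r,i}=I(X_i;\Pi\mid\text{keys})$ in world $r$, and let $I=\sum_{r,i}I_{r,i}$. The laws of $(\text{keys},\Pi)$ in worlds $L-1$ and $L$ have total variation distance at most*
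$$3L^2\kappa+CL^{3/2}\kappa^{-6}\sqrt{\eta I+m\delta}.$$

*Proof.* In world $r$, write $X_i=Y_i+W_i$, where the summands are independent Poisson processes of intensities $\Lambda_r-\lambda_r\nu_r$ and $\lambda_r\nu_r$. The law of $Y_i$ depends only on $a_{<r}$. Put $\sigma_r=(a_1,\dots,a_r,(W_i)_i)$.

For $r\ge2$, let $\Delta_r$ be the total variation distance between the laws of $(\sigma_r,\Pi_{\le r-1})$ in worlds $r$ and $r-1$. In world $r-1$, the $W_i$ are drawn but are not given to the machines. Set $\Delta_1=0$. It suffices to prove, for $1\le r\le R$, that
$$\Delta_{r+1}\le\Delta_r+3L\kappa+C\kappa^{-6}\sqrt{L(\eta I+m\delta)}.\tag{4}$$

**Step 1: a stopping rule.** For a partial transcript $\pi$, let $p_i(\pi\mid x)$ be the probability that machine $i$, with input $x$, writes its messages in $\pi$ when the others write theirs. The probability of $\pi$ is the product of these factors. Define
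$$p_i(\pi;w)=\mathbb E\,p_i(\pi\mid Y_i+w),\qquad\rho_i(\pi;w)=p_i(\pi;w)/\bar p_i(\pi),$$
where $\bar p_i(\pi)$ is the mean of $p_i(\pi\mid X_i)$ in world $r-1$. Put $\bar P(\pi)=\prod_i\bar p_i(\pi)$. These functions depend on the keys only through $a_{<r}$. For $r=1$, we need $\bar p_i$ only at the empty transcript, where we set it to 1.

Write $\rho_i=\rho_i(\pi;W_i)$. Call a transcript of complete rounds *quiet* if $\bar P(\pi)>0$ and
$$\prod_i\rho_i\le\frac1\kappa,\qquad\prod_i\frac{1+\rho_i^{-1}}2\le\frac1\kappa.\tag{5}$$
Call it *common* if, given $a_{<r}$, it is quiet with probability at least $\kappa^2$ over a fresh draw of $(a_r,(W_i)_i)$. Call it *alive* if it is both quiet and common. The empty transcript is alive.

The numbers $(\rho_i^{1/2}+\rho_i^{-1/2})/2$ are at least 1, and (5) bounds their product by $\kappa^{-3/2}$. Thus (5) gives $\rho_i^{\pm1}\le4\kappa^{-3}$ for every $i$, and also $\prod_i\rho_i\ge\kappa^2$. With $\Gamma=4\kappa^{-5}$, a quiet transcript therefore satisfies
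$$\rho_i\le\Gamma,\qquad\Gamma^{-1}\le\prod_{i'\ne i}\rho_{i'}\le\Gamma\qquad\text{for all }i.\tag{6}$$

We claim that, in world $r$,
$$\Pr[\Pi_{\le j}\text{ is not alive for some }j\le r-1]\le\Delta_r+3L\kappa.\tag{7}$$
This is trivial for $r=1$. For $r\ge2$ there are three ways to fail.

- In world $r-1$, $\bar P(\Pi_{\le j})$ is positive and the first product in (5) has mean at most 1. By Markov's inequality, one of these two requirements fails for some $j$ with probability at most $L\kappa$. In world $r$, that probability is at most $\Delta_r+L\kappa$.
- In world $r$, the second product has mean at most $\sum_\pi\prod_i\frac12(p_i(\pi;W_i)+\bar p_i(\pi))$. This sum is 1, because it is the total probability when each machine chooses between two input laws by a fair coin. This case contributes $L\kappa$.
- In world $r-1$, the transcript is independent of $(a_r,(W_i)_i)$ given $a_{<r}$. So $\Pi_{\le j}$ is quiet but not common with probability at most $\kappa^2$. The likelihood ratio of world $r$ is at most $1/\kappa$ on that event. This case also contributes $L\kappa$.

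**Step 2: reduction to one machine.** By property 3, we can split $Y_i=Y_i'+\tilde Z_i$ into independent Poisson processes, where $\tilde Z_i$ has intensity $\lambda_{r+1}\mu_{r+1}$. World $r+1$ replaces $\tilde Z_i$ with a process $Z_i$ of intensity $\lambda_{r+1}\nu_{r+1}$. Thus $\sigma_{r+1}=(a_{\le r+1},(Z_i)_i)$.

Fix $\sigma_r$ and $\sigma_{r+1}$. Run the protocol for at most $r$ rounds, stopping as soon as the transcript is not alive. With the secrets fixed, this is again a protocol. Let bit $b_i=0$ give machine $i$ the input $Y_i'+W_i+\tilde Z_i$, and let $b_i=1$ give it $Y_i'+W_i+Z_i$. Let $H_i$ be the mean of $\operatorname{Hel}^2(P_{\mathbf 0},P_{e_i})$ over the secrets.

Couple the stopped transcripts in worlds $r$ and $r+1$. Lemma 3, Jensen's inequality and (7) give
$$\Delta_{r+1}\le\Delta_r+3L\kappa+C\Big(\sum_iH_i\Big)^{1/2}.\tag{8}$$

Fix a machine $i$ and a round $j\le r$, and condition on $a_{<r}$. Below, $\pi$ ranges over common transcripts of $j-1$ rounds, and $\pi s$ appends a round-$j$ message $s$ of machine $i$. Put $p_i(\pi s;w,z)=\mathbb E\,p_i(\pi s\mid Y_i'+w+z)$, and define
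$$
G_\pi(w,z)=\frac{\mathbf 1\{\rho_i(\pi;w)\le\Gamma\}}{\bar p_i(\pi)}\sum_s\Big(\sqrt{p_i(\pi s;w,z)}-\sqrt{p_i(\pi s;w)}\Big)^2,
$$
$$\Phi(w,z)=\sum_\pi\bar P(\pi)G_\pi(w,z).$$
Neither function depends on $a_r$ or $a_{r+1}$. Moreover $0\le\Phi\le2$, because $\Phi$ is part of a sum $\sum(\sqrt P-\sqrt{P'})^2$ for two probability laws on pairs $(\pi,s)$.

Let $H_{ij}$ be the contribution to $H_i$ of transcripts that end after round $j$. Their first $j-1$ rounds form an alive transcript. Sum over all round-$j$ messages of the other machines and apply (6). This gives
$$H_{ij}\le\Gamma\,\mathbb E\,\Phi(W_i,Z_i).$$

**Step 3: removing the keys.** Let $Q_a$ be the law of $W_i$ when $a_r=a$, and let $Q$ be the same law with block $r$ made uniform. Define
$$F_\pi(w)=\mathbb E\,G_\pi(w,\tilde Z_i).$$
Since $\mathbb E\,p_i(\pi s;w,\tilde Z_i)=p_i(\pi s;w)$, we have $0\le F_\pi\le2\Gamma$.

Apply Lemma 2 to $\Phi/2$ twice. First use the key $a_{r+1}$ and the process $Z_i$, conditionally on $(a_r,W_i)$. Then use the key $a_r$ and the pair of processes, viewed as one process whose points record their origin. Its mass is $\lambda_r+\lambda_{r+1}\le1$. After both replacements, the two processes are independent. The first has law $Q$, and by property 2 the second has the law of $\tilde Z_i$. Hence
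$$H_{ij}\le\Gamma\Big(4\sum_\pi\bar P(\pi)\,QF_\pi+6\delta\Big).\tag{9}$$

**Step 4: charging to information.** For $f\ge0$, write $\operatorname{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. Let $f_{\pi,s,w}=p_i(\pi s\mid Y_i+w)$, regarded as a function of $Y_i$.

By property 3, $Y_i$ is a sum of $1/\eta$ independent copies of $\tilde Z_i$ and an independent remainder. Relative entropy with respect to a product measure is superadditive over its factors. It also dominates twice the squared Hellinger distance. So, for $f=f_{\pi,s,w}$,
$$\mathbb E\Big(\sqrt{\mathbb E[f\mid\tilde Z_i]}-\sqrt{\mathbb Ef}\Big)^2\le\operatorname{Ent}\mathbb E[f\mid\tilde Z_i]\le\eta\operatorname{Ent}f.$$
Summing over $s$ gives
$$\bar p_i(\pi)F_\pi(w)\le\eta\sum_s\operatorname{Ent}f_{\pi,s,w}.\tag{10}$$

Let $u_\pi(a)\in[0,1]$ be the probability that $\pi$ is quiet given $a_r=a$. The quantity $I_{r,i}$ is at least the information that $\Pi_{<j}$ and machine $i$'s next message carry about $Y_i$, given $W_i$ and the keys. Write out this information and keep only the common transcripts. Using (6) and (10), we get
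$$
\begin{aligned}
I_{r,i}&\ge\mathbb E_{a_r}\sum_\pi\mathbb E\Big[\prod_{i'\ne i}p_{i'}(\pi;W_{i'})\,\Big|\,a_r\Big]\ \mathbb E\Big[\sum_s\operatorname{Ent}f_{\pi,s,W_i}\,\Big|\,a_r\Big]\\
&\ge\frac1{\eta\Gamma}\sum_\pi\bar P(\pi)\,\mathbb E_a\big[u_\pi(a)\,Q_aF_\pi\big].
\end{aligned}
$$
Since $\pi$ is common, $\mathbb E_au_\pi(a)\ge\kappa^2$. Lemma 2, applied to $F_\pi/(2\Gamma)$, gives
$$\mathbb E_a[u_\pi(a)Q_aF_\pi]\ge\kappa^2QF_\pi-\mathbb E_a|Q_aF_\pi-QF_\pi|\ge\tfrac12\kappa^2QF_\pi-2\Gamma\delta.$$
It follows that $\sum_\pi\bar P(\pi)QF_\pi\le2\Gamma\kappa^{-2}(\eta I_{r,i}+2\delta)$. By (9),
$$H_{ij}\le C\kappa^{-12}(\eta I_{r,i}+\delta).$$
Average over $a_{<r}$, sum over $i$ and $j$, and substitute into (8). This proves (4). □

### 4.6. Analyzing the hard distributions

We place independent chains on disjoint groups of features. Let $c>0$ be a small absolute constant, and set
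$$\lambda=c\kappa^{14},\qquad J=\Big\lfloor\frac d{Ltq}\Big\rfloor,\qquad M=\frac{2n}J,\qquad\eta=\Big\lceil\frac B{\lambda J}\Big\rceil^{-1}.$$
Both $Ltq$ and $1/\lambda$ are bounded by fixed powers of $L\log N$. Under the assumptions of Theorem 3, with $C_0$ large, we have
$$M\ge2,\qquad m\delta\le\lambda,\qquad\lambda J\ge d/\sqrt\Psi,\qquad\frac{\lambda J}{2B}\le\eta\le\frac{\lambda J}B.\tag{11}$$
In the next lemma, "admissible" means either "arbitrary" throughout or "affine" throughout.

**Lemma 5.** *Consider an $\eta$-chain in which each of $\Lambda_1,\dots,\Lambda_L$ has mass $M$. Suppose that a fixed map sends points to examples with features in $\{-1,0,1\}^{Ltq}$ and at most $\Psi$ nonzero entries. Assume the following.*

- *(a) All of $\Lambda_1,\dots,\Lambda_L$ dominate one key-free measure $\Lambda_*$ of mass at least $M-L\lambda$.*
- *(b) For all keys, some homogeneous linear classifier errs on at most an $e^{-\ell}$ fraction of each $\Lambda_r$, $r\ge1$.*
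- *(c) There are $\alpha>0$ and a function $\psi(h,\text{keys})\in[0,L+1]$ such that every admissible $h$ satisfies $\Lambda_L(\operatorname{Err}h)\ge\alpha\psi$ for all keys, and $\mathbb E_{a_L}\psi\ge1$ for all $a_{<L}$.*

*Then every $R$-round, $B$-bit protocol with admissible output has expected error at least $\alpha J/(16Ln)-2N^{-3}$ on some $D\in\mathcal P$.*

*Proof.* For each component $k\in[J]$, independently draw keys and a uniform depth $r_k\in[L]$. Map its measure $\Lambda_{r_k}$ into its own $Ltq$ features. The sum of these measures has mass $2n$. Let $D^\circ$ be its normalization.

By (b), one linear classifier has error at most $e^{-\ell}$ under $D^\circ$. Let $D\in\mathcal P$ be $D^\circ$ conditioned on that classifier being correct.

Give each machine a Poisson process for every component. It runs the protocol on $n$ of its examples, chosen and ordered at random, or on a fixed input if it has too few. This run can be coupled to a true run on $D$ with failure probability at most $Ne^{-\ell}+me^{-n/4}\le N^{-3}$. It therefore suffices to prove that its expected error under $D^\circ$ is at least $\alpha J/(16Ln)$.

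Using (a), split the master's process in each component into a part of intensity $\Lambda_*$ and a remainder. Let $\mathcal G_k$ be the event that the remainder in component $k$ is empty. It has probability at least $e^{-L\lambda}\ge\frac12$ and is independent of the keys and depths.

Let $\mathcal C$ consist of all keys, depths and coins, together with the master's split processes. Given the coins, $\Pi$ is determined by $N$ examples, so it takes at most $e^{2N^2}$ values. Conditioning on whether the coupling succeeds gives
$$H(\Pi\mid\mathcal C)\le\log2+B+2N^2\cdot N^{-3}\le2B.$$
Let $X_i^k$ be machine $i$'s process in component $k$. These processes are independent given $\mathcal C$, so
$$\sum_k\sum_{i\ge2}I(X_i^k;\Pi\mid\mathcal C)\le2B.$$
For at least half of the components, the inner sum is at most $4B/J$. Fix such a component $k$ and condition on $\mathcal G_k$.

Let $\omega$ be $\mathcal C$ with the keys and depth of component $k$ removed. Then $\omega$ is independent of those keys and that depth. For fixed $\omega$, regard each machine's data in the other components as private randomness. The master's messages and output are functions of $(\omega,\Pi)$, so we have a protocol of the kind in Lemma 4.

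Each event $\mathcal G_k\cap\{r_k=r\}$ has probability at least $1/(2L)$. Hence the quantity $I$ of Lemma 4 satisfies $\mathbb E_\omega I\le8LB/J$. By (11) and Jensen's inequality, the laws of $(\omega,\text{keys},\Pi)$ at depths $L-1$ and $L$ are within total variation distance
$$3L^2\kappa+CL^{3/2}\kappa^{-6}\sqrt{9L\lambda}\le6L^2\kappa=\frac1{4L},$$
provided $c$ is small enough.

Restrict the output to the features of component $k$. The restriction is admissible. At depth $L-1$ it is independent of $a_L$ given $a_{<L}$, so $\mathbb E\psi\ge1$. At depth $L$, therefore, $\mathbb E\psi\ge1-(L+1)/(4L)\ge\frac12$.

By (c), component $k$ contributes at least $\frac1{2L}\cdot\frac\alpha{2n}\cdot\frac12$ to the expected error. Sum over the $J/2$ or more such components. Some choice of keys and depths does at least as badly as the average. □

In both proofs below, $e_j(v)$ is the one-hot encoding of the $t$ coordinates of $v$ in the $j$th group of $tq$ features. Let $b_j(v)$ count the coordinates in which $v$ agrees with $a_j$. Both $b_j(v)$ and the constant 1 are linear functions of $e_j(v)$. Under $U_{a_j}$ we have $b_j=0$. Under $U$ we have $b_j\ge1$, except with probability at most $e^{-\ell}$.

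We also use the classical bound of Ehrenfeucht et al. (1989). With $N\ge d$ examples, every learner has expected error $\Omega(d/N)$ on some separable distribution supported on the standard basis vectors. This supplies the term $d/(mn)$ and absorbs the term $2N^{-3}$ in Lemma 5.

*Proof of Theorem 3.* For $0\le j\le L$, let $\nu_j$ draw the blocks independently, with $v_i\sim U_{a_i}$ for $i\le j$ and $v_i\sim U$ for $i>j$. Its mark is the label $(-1)^j$. The feature vector is $\sum_ie_i(v_i)$. Set
$$\mu_j=\nu_{j-2},\qquad\Lambda_0=(M-\lambda)\nu_0,$$
$$\lambda_1=\lambda,\qquad\lambda_2=\min\{\lambda,\eta M/2\},\qquad\lambda_j=\eta\lambda_{j-2}\quad(j\ge3).$$
Properties 1 and 2 of Definition 1 are immediate. Property 3 holds for $r=1$ because $\lambda_2/\eta\le M/2\le M-\lambda$. For $r\ge2$, the measure $\Lambda_r-\lambda_r\nu_r$ is a nonnegative combination of the $\nu_j$, in which $\nu_{r-1}$ has coefficient $\lambda_{r-1}=\lambda_{r+1}/\eta$.

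For (a), take $\Lambda_*=(M-\lambda_1-\lambda_2)\nu_0$. For (b), use the linear score
$$\sum_{j=1}^L(-1)^{j-1}(2t+1)^{L+1-j}\,b_j(v_j)+(-1)^L.$$
Its first nonzero term determines its sign. Under $\nu_j$, that sign is $(-1)^j$, except with probability at most $e^{-\ell}$.

For (c), take $\psi=\nu_{L-1}(\operatorname{Err}h)+\nu_L(\operatorname{Err}h)$. After averaging over $a_L$, these two laws have the same features and opposite labels. So $\mathbb E_{a_L}\psi=1$ for every classifier $h$. Their coefficients in $\Lambda_L$ are $\lambda_{L-1}$ and $\lambda_L$. The sequence $(\lambda_j)$ is nonincreasing, since $\eta\lambda\le\lambda_2\le\lambda$. We may therefore take $\alpha=\lambda_L$.

If $R$ is even, then $\lambda_L=\lambda\eta^{R/2}$. If $R$ is odd, then (11) gives
$$\lambda_L=\lambda_2\,\eta^{(R-1)/2}\ge\frac{\lambda n}{2(n+B)}\,\eta^{(R-1)/2}.$$
Substitute into Lemma 5, and use $\lambda J\ge d/\sqrt\Psi$ and $\eta\ge d/(\Psi B)$. Together with the classical bound, this proves the theorem. □

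*Proof of Theorem 4.* Now a mark consists of a type $j\in[L+1]$ and an independent uniform sign $\xi$. Put $e_0=e_{L+1}=0$. A point of type $j$ gives the example $(\xi x,\xi)$, where
$$x=e_j(v_j)-e_{j-1}(v_{j-1}).$$
For $2\le j\le L+1$, let $\mu_j$ have type $j$ and independent uniform blocks. Let $\nu_1$ have type 1, with $v_1\sim U_{a_1}$ and the other blocks independent and uniform. Property 2 defines $\nu_2,\dots,\nu_L$. Set
$$\lambda_1=\dots=\lambda_L=\lambda'=\min\Big\{\lambda,\frac{\eta M}{2L}\Big\},\qquad\Lambda_0=\frac{M-\lambda'}L\sum_{j=2}^{L+1}\mu_j.$$
Property 3 holds because $(M-\lambda')/L\ge\lambda'/\eta$. For (a), take $\Lambda_*=\Lambda_0-\lambda'\sum_{j=2}^L\mu_j$.

For (b), choose $\theta^*$ so that
$$\langle\theta^*,e_j(v)\rangle=j-(L+1)t^{L-j}b_j(v)\qquad(1\le j\le L).$$
Then $\langle\theta^*,x\rangle=1$ under every $\nu_j$. Under $\mu_j$, we have $\langle\theta^*,x\rangle\ge1$ whenever $b_{j-1}(v_{j-1})\ge1$.

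For (c), consider an affine classifier with weight vector $\theta$, and let $A$ be the set of points with $\langle\theta,x\rangle\le0$. On $A$, the classifier errs for at least one value of $\xi$. Put
$$\psi=\nu_1(A)+\dots+\nu_L(A)+\mu_{L+1}(A).$$
Each of these laws has coefficient at least $\lambda'$ in $\Lambda_L$, so we may take $\alpha=\lambda'/2$.

To bound the mean of $\psi$, draw $v_j\sim U_{a_j}$ independently, and form the vectors $x$ of all $L+1$ types from these same blocks. They sum to zero, so at least one has $\langle\theta,x\rangle\le0$. The first $L$ are distributed as under $\nu_1,\dots,\nu_L$. After averaging over $a_L$, the last is distributed as under $\mu_{L+1}$. Hence $\mathbb E_{a_L}\psi\ge1$.

Finally, (11) gives $\lambda'\ge\lambda n/(2L(n+B))$. Lemma 5 and the classical bound complete the proof. □

## 5. CONCLUSION

For separable linear classification in at least polylogarithmic dimension, (1) is the minimax error for every fixed number of rounds, up to polylogarithmic factors. OWA's communication pattern reaches the oracle rate when the machines upload mistakes and the master combines predictions. A single linear output loses this gain in the worst case.

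We have not optimized the logarithmic factors, and their exponents are large. For dense features, our bounds match in the number of examples but not in the number of bits. They also do not address excess risk under a constant level of label noise.

## References

I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? *COLT*, 2024.

N. Alon, N. Nisan, R. Raz, and O. Weinstein. Welfare maximization with limited interaction. *FOCS*, 2015.

Anonymous. Optimal distributed learning with two rounds of communication. Manuscript, n.d.

S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.

M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

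M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016. arXiv:1506.07216.

M. Braverman, G. Kol, S. Moran, and R. R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547, 2019.

Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

H. Daumé III, J. M. Phillips, A. Saha, and S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. *ALT*, 2012.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

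A. Garg, T. Ma, and H. Nguyen. On communication cost of distributed statistical estimation and dimensionality. *NIPS*, 2014.

S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 2016.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.

M. I. Jordan, J. D. Lee, and Y. Yang. Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 2019.

D. M. Kane, R. Livni, S. Moran, and A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019. arXiv:1711.05893.

A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. *ALT*, 2024.

F. Lu, R. R. Curtin, E. Raff, F. Ferraro, and J. Holt. Optimizing the optimal weighted average: Efficient distributed sparse classification. arXiv:2406.01753, 2024.

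X. Lyu, H. Wu, and J. Yang. The cost of parallelizing boosting. *SODA*, 2024.

R. E. Schapire. The strength of weak learnability. *Machine Learning*, 1990.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*, 2014.

H. U. Simon. An almost optimal PAC algorithm. *COLT*, 2015.

Y. Zhang, M. J. Wainwright, and J. C. Duchi. Communication-efficient algorithms for statistical optimization. *NIPS*, 2012.

## Appendix: Proof of Lemma 2

We first allow $\zeta$ to have mass up to 2. Consider a configuration of $s$ points, and let $d_l$ be the number of distinct values that their $\Omega$-blocks take in coordinate $l$. The density of $\mathbb E_aQ_a$ with respect to $Q$ is
$$\varphi=\prod_{l=1}^t\frac{1-d_l/q}{(1-1/q)^s}.$$
Let $\chi=\sum_l(s-d_l)$ count the repeated values. Call the configuration *typical* if $s\le\ell$ and $\chi\le5\ell^3$. For $0\le x\le\frac12$ we have $|\log(1-x)+x|\le x^2$. A typical configuration therefore satisfies
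$$|\log\varphi|\le\frac\chi q+\frac{t(s^2+s)}{q^2}\le\frac{7\ell^3}q,$$
and so $|\varphi-1|\le\epsilon:=\kappa^4/12$.

Under $Q$ and under every $Q_a$, the count $s$ is Poisson with mean at most 2. Thus $\Pr[s>\ell]\le e^{2(e-1)-\ell}$. Given $s\le\ell$, reveal the $st$ values one at a time. Each repeats an earlier value in its coordinate with conditional probability at most $s/(q-1)$. So $\chi$ is dominated by a binomial variable of mean at most $2\ell^3$, and
$$\Pr[\chi>5\ell^3\mid s]\le e^{2(e-1)\ell^3-5\ell^3}\le e^{-\ell}.$$
Under each of these laws, an atypical configuration has probability at most $\delta_0=e^{5-\ell}$. Consequently, every $[0,1]$-valued function $G$ satisfies
$$|\mathbb E_aQ_aG-QG|\le\epsilon\,QG+\delta_0.\tag{12}$$

Now let $\zeta$ have mass at most 1. Two copies of the process, independent given the key, form one process of mass at most 2 whose points record their copy. Apply (12) to $F$, and to the product of the values of $F$ on the two copies. This gives
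$$\mathbb E_aQ_aF\ge(1-\epsilon)QF-\delta_0,\qquad\mathbb E_a(Q_aF)^2\le(1+\epsilon)(QF)^2+\delta_0.$$
It follows that
$$\mathbb E_a(Q_aF-QF)^2\le3\epsilon(QF)^2+3\delta_0\le\tfrac14\kappa^4(QF)^2+\delta^2.$$
The Cauchy–Schwarz inequality now gives the lemma. □
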